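\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\linspan}{span}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{\partial}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\mathrm d}
\newcommand{\nnn}{\mathbf n}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bK}{\mathbf K}
\newcommand{\bN}{\mathbf N}
\newcommand{\BB}{\mathcal B}
\newcommand{\EE}{\mathcal E}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\WW}{\mathcal W}
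\newcommand{\conv}[2]{\langle #1\cdot\nabla\rangle #2}
\newcommand{\step}[2]{\par\smallskip\noindent\textsf{Step~#1:} \emph{#2}\ }

\begin{document}

\title[A short proof of boundary stabilization to trajectories]
{A short proof of local feedback boundary stabilization to trajectories
for 3D Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Rodrigues states that a nonstationary solution of the
Navier--Stokes system in a smooth bounded domain, obeying suitable uniform
bounds, can be stabilized at any exponential rate by a finite-dimensional
feedback in integral form, supported in a prescribed open part of the boundary.
The initial error must be small in~$H^1$ and have its trace in the control
space. We give a short self-contained proof.

First, unique continuation and compactness yield a weak observability
inequality for an extended Oseen--Stokes system. Then the feedback is written
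down in terms of a regularized Gramian. It is bounded on~$L^2$ and norm
continuous in time, and no bound on the time derivative of the trajectory is
needed.
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}

Consider a fluid of viscosity $\nu>0$ filling a bounded connected open set
$\Omega\subset\R^3$, which lies locally on one side of its smooth
boundary~$\Gamma$. Its velocity~$u$ and pressure~$p_u$ satisfy
\begin{equation}\label{sys-u}
 \p_tu+\conv uu-\nu\Delta u+\nabla p_u+h=0,\qquad \diver u=0,\qquad
 u|_\Gamma=\gamma+\zeta,
\end{equation}
where $h$ and $\gamma$ are given and $\zeta$ is a control, which has to vanish
outside a nonempty open set $\Gamma_{\rm c}\subseteq\Gamma$. We are given a
global solution~$\hat u$ corresponding to $\zeta=0$. The problem is to find a
finite-dimensional feedback that makes solutions starting near~$\hat u(0)$
converge exponentially to~$\hat u$.

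For stationary or time-periodic~$\hat u$ one can reduce the problem to finitely
many unstable modes; see~\cite{BT11,RT10} and~\cite{BMRR20}. No such reduction
is available for a general trajectory. That case was solved by Barbu,
Rodrigues, and Shirikyan~\cite{BRS11} for internal controls, and by
Rodrigues~\cite{Rod} for boundary controls. Related boundary results are
in~\cite{PR,Shi}.

The proof in~\cite{Rod} starts from the truncated observability inequalities
of~\cite{Rod15}, which rest on exact controllability and so on the global
Carleman estimates of~\cite{FGIP04}. It builds an open-loop stabilizing control
and then minimizes an infinite-horizon cost. The feedback is extracted by
dynamic programming and a regularity analysis of the Lagrange multipliers, and
its continuity in time takes a further argument. Our purpose is to prove the
theorem without these steps, in the following form.

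\begin{maintheorem}
Let $R,\lambda>0$, and let $\Gamma_{\rm c}\subseteq\Gamma$ be open and
nonempty. There are an integer $M\ge1$, an $M$-dimensional space
$\EE_M\subset C^\infty(\Gamma,\R^3)$ of fields supported in~$\Gamma_{\rm c}$,
and constants $C,\epsilon>0$, all depending only on
$(R,\lambda,\Gamma_{\rm c})$ and on $(\Omega,\nu)$, with the following
property. If $(\hat u,p_{\hat u})$ is a global smooth solution
of~\eqref{sys-u} with $\zeta=0$ and
\begin{equation}\label{bound}
 |\hat u|_{L^\infty((0,+\infty)\times\Omega)}
 +\sup_{s\ge0}|\nabla\hat u|_{L^2((s,s+1),L^3(\Omega))}\le R,
\end{equation}
then there are bounded linear operators
$\bK^t\colon L^2(\Omega,\R^3)\to\EE_M$, $t\ge0$, such that:
\begin{itemize}
\item[\rm(a)] The map $t\mapsto\bK^t$ is continuous in the operator norm, and
the norm of~$\bK^t$ is at most~$C$.
\item[\rm(b)] Let $u_0\in H^1(\Omega,\R^3)$ be divergence free, with
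$|u_0-\hat u(0)|_{H^1}\le\epsilon$ and $(u_0-\hat u(0))|_\Gamma\in\EE_M$. Then
system~\eqref{sys-u}, with $u(0)=u_0$ and
\begin{equation}\label{rule}
 \zeta(t)=(u_0-\hat u(0))|_\Gamma+\int_0^t\bK^s\bigl(u(s)-\hat u(s)\bigr)\,\ed s,
\end{equation}
has a unique global solution such that
$u-\hat u\in L^2((0,T),H^2)\cap H^1((0,T),L^2)$ for all $T>0$, the pressure
being unique up to a function of time. It satisfies
\[
 |u(t)-\hat u(t)|_{H^1}^2\le C\ex^{-\lambda t}|u_0-\hat u(0)|_{H^1}^2,
 \qquad t\ge0.
\]
\end{itemize}
\end{maintheorem}

This contains the Main Theorem of~\cite{Rod}. There a bound on~$\p_t\hat u$ is
also assumed, $\bK^t$ is defined on a subset of~$L^2$, and continuity holds in
the weak operator topology. The formulation in~\cite[Section~5.2]{Rod}, with
its particular actuators, also follows; see Remark~\ref{R:actuators}.

The proof has three parts. We first append to the state the amplitudes of a
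\emph{whole sequence} of actuators, and damp the $j$th amplitude at rate~$j$.
This gives one parabolic equation, independent of~$M$, with compact resolvent
and bounded control operator. Next, an unobserved adjoint solution, extended by
zero, solves the adjoint Oseen--Stokes system in a larger domain, and so it
vanishes. By compactness, a weak observability inequality holds with finitely
many actuators, uniformly in~$\hat u$. No boundary trace of the adjoint
pressure or stress appears. Finally, this inequality says that the explicit
feedback~\eqref{K} contracts the state over each unit time interval, and a
small quadratic term does not destroy the contraction.

Beyond elementary analysis we use only the textbook facts recalled in
Section~\ref{S:prelim}. The unique continuation property that we need goes back
to Fabre and Lebeau~\cite{FL96} and Fabre~\cite{Fab96}; a complete proof is
included. Since $M$ is found by compactness, we obtain no estimate for it.

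The individual devices have precedents. Extended systems for Dirichlet control
are used by Badra~\cite{Bad09}, with a parabolic equation on the boundary, and
in~\cite{Rod,PR}. Enlarging the domain is classical in boundary control.
Weak observability inequalities were shown to characterize stabilizability of
autonomous systems by Tr\'elat, Wang, and Xu~\cite{TWX}, and Ma, Wang, and
Yu~\cite{MWY} derive Gramian feedbacks from them for $C_0$-groups.
Formula~\eqref{K} is the classical solution of a finite-horizon
linear-quadratic problem with a terminal penalty (cf.~\cite{BH75}), though we
do not use its optimality. Regularized Gramians give finite-dimensional
stabilizing controls in the work on mixing by Kuksin, Nersesyan, and
Shirikyan~\cite[Section~2.5]{KNS} and by Liu, Xiang, and Zhang~\cite{LXZ}.
Closest in strategy is the recent paper of Huang, Huang, Liu, and
Zhuo~\cite[Section~3.1]{HHLZ}, where time-dependent flows are tracked by
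combining unique continuation, compactness, and contraction over a period.
That paper uses interior actuators, a controller with memory, and stronger
bounds on the trajectory. What we add is a setting in which these ideas give
the full boundary theorem in a few pages.

\medskip
Section~\ref{S:prelim} sets up the extended system. The observability
inequality is proven in Section~\ref{S:obs}, and the feedback is defined in
Section~\ref{S:feed}. Section~\ref{S:nonlinear} treats the nonlinear system and
completes the proof. The Appendix is devoted to unique continuation.

\medskip\noindent
{\bf Notation.} Unless another set is indicated, $L^r$ and $H^k$ are spaces of
vector fields on~$\Omega$. We write $(\cdot,\cdot)$ for the scalar products of
$L^2$, of~$\ell^2$, and of their product, and $\LL(X\to Y)$ for the bounded
linear operators from $X$ to~$Y$. We identify $\R^M$ with the span of the
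first~$M$ coordinate vectors of~$\ell^2$, and $P_M$ is the orthogonal
projection onto it. We set $L^2(X)\coloneqq L^2((0,1),X)$ and
$W(X,Y)\coloneqq\{f\in L^2(X)\mid\p_tf\in L^2(Y)\}$.

Constants $C,C_i$ may depend on $\Omega$, $\nu$, $R$, and the sequence of
actuators. In Sections~\ref{S:feed} and~\ref{S:nonlinear} they may also depend
on $M$ and~$\lambda$. They never depend on the particular trajectory.

\section{Preliminaries}\label{S:prelim}

\subsection{Functional spaces}
Let $\nnn$ be the outward unit normal to~$\Gamma$, let $H^k_{\diver}$ be the
space of divergence free fields in~$H^k$, and put
\[
 H\coloneqq\{v\in H^0_{\diver}\mid v\cdot\nnn|_\Gamma=0\},\qquad
 V\coloneqq\{v\in H^1_{\diver}\mid v|_\Gamma=0\}.
\]
We recall three facts from~\cite[Chapter~1, Sections~1 and~2]{Tem01}. The
orthogonal projection $\Pi\colon L^2\to H$ has kernel $\nabla H^1(\Omega,\R)$.
The Stokes operator $L\coloneqq-\nu\Pi\Delta$, with domain $V\cap H^2$, is
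positive and self-adjoint in~$H$, with compact inverse and form domain~$V$.
Finally, every $g\in H^{1/2}(\Gamma,\R^3)$ with zero flux,
$\int_\Gamma g\cdot\nnn\,\ed\Gamma=0$, has a unique Stokes extension
$Fg\in H^1_{\diver}$:
\begin{equation}\label{lift}
 (Fg)|_\Gamma=g,\qquad(\nabla Fg,\nabla q)=0\quad\text{for all }q\in V.
\end{equation}
The map $F$ is continuous from $H^{1/2}(\Gamma,\R^3)$ to~$H^1$. If
$g\in H^{3/2}(\Gamma,\R^3)$, then $Fg\in H^2$ and $\Pi\Delta Fg=0$.

Let $\WW_R$ be the set of divergence free fields~$a$ on $(0,1)\times\Omega$
with
\[
 |a|_{L^\infty((0,1)\times\Omega)}\le R,\qquad|\nabla a|_{L^2(L^3)}\le R.
\]
By~\eqref{bound}, it contains $\hat u(n+\cdot)$ for every integer $n\ge0$. Put
\[
 \BB(a)v\coloneqq\conv av+\conv va,\qquad
 \BB^*(a)q\coloneqq-\bigl(\nabla q+(\nabla q)^\top\bigr)a.
\]
Integration by parts gives $(\BB(a)v,q)=(v,\BB^*(a)q)$ for
$v\in H^1_{\diver}$ and $q\in V$. The field $u=\hat u+v$ solves~\eqref{sys-u}
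if, and only if, with $a=\hat u$,
\begin{equation}\label{sys-v}
 \p_tv-\nu\Delta v+\BB(a)v+\conv vv+\nabla p_v=0,\qquad\diver v=0,\qquad
 v|_\Gamma=\zeta.
\end{equation}

\subsection{The control space}\label{sS:control}
Fix an open ball~$U$, centered at a point of~$\Gamma$, with
$U\cap\Gamma\subseteq\Gamma_{\rm c}$. Let $\GG$ be the space of smooth fields
on~$\Gamma$ with zero flux and compact support in $U\cap\Gamma$, endowed with
the $H^{1/2}(\Gamma,\R^3)$-norm.

\begin{lemma}\label{L:act}
There is a sequence $(g_j)_{j\ge1}$ in~$\GG$ such that
\begin{itemize}
\item[\rm(i)] the closure of its span in $H^{1/2}(\Gamma,\R^3)$ contains~$\GG$;
\item[\rm(ii)] the functions $g_j\cdot\nnn$ are linearly independent;
\item[\rm(iii)] $|Fg_j|_{H^2}\le j^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a dense sequence $(f_j)$ in~$\GG$. The normal components of the fields
in~$\GG$ form an infinite-dimensional space. So, once $g_1,\dots,g_{j-1}$ are
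chosen, the $g\in\GG$ with $g\cdot\nnn\in\linspan\{g_i\cdot\nnn\mid i<j\}$ form
a proper subspace. Choose $g_j$ outside it, at distance less than~$1/j$
from~$f_j$. Then $(g_j)$ is dense and satisfies~(ii). Multiplying each~$g_j$ by
a small positive number gives~(iii).
\end{proof}

For $\kappa\in\ell^2$ we define
\[
 \Xi\kappa\coloneqq\sum_j\kappa_jg_j,\qquad
 D\kappa\coloneqq\sum_j\kappa_jFg_j,\qquad
 \Lambda\kappa\coloneqq(j\kappa_j)_{j\ge1},
\]
and we set $\EE_M\coloneqq\Xi\R^M$. By~(iii), the operators $D$ and $D\Lambda$
are defined and bounded on all of~$\ell^2$, with values in~$H^2_{\diver}$.
Their adjoints will be taken with respect to the scalar product of~$L^2$.

\subsection{The extended system}\label{sS:ext}
In $X\coloneqq H\times\ell^2$, with norm~$|\cdot|$, the operator
$\bA(y,\kappa)\coloneqq(Ly,\Lambda\kappa)$ is positive and self-adjoint, with
compact inverse. Let $X_k$ be the domain of~$\bA^{k/2}$, for $k=1,2$, and
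write $\|z\|\coloneqq|\bA^{1/2}z|$. Put
\[
 W_1\coloneqq W(X_1,X_1'),\qquad W_2\coloneqq W(X_2,X).
\]
The inclusions $W_1\subset C([0,1],X)$ and $W_2\subset C([0,1],X_1)$ are
continuous, scalar products of functions in~$W_1$ obey the product rule, and
the inclusion $W_1\subset L^2(X)$ is compact;
see~\cite[Chapter~3, Lemma~1.2 and Theorem~2.1]{Tem01}.

The velocity associated with $z=(y,\kappa)$ is
\[
 Jz\coloneqq y+D\kappa.
\]
The map $J$ is bounded from $X$ to~$L^2$ and from $X_k$ to~$H^k_{\diver}$. Let
$\kappa\in H^1((0,1),\R^M)$ and $\zeta=\Xi\kappa$, and regard
$w\coloneqq\p_t\kappa+\Lambda\kappa$ as the new control. Substituting
$v=y+D\kappa$ in~\eqref{sys-v} and applying~$\Pi$, we find
\[
 \p_ty+\Pi D(w-\Lambda\kappa)+Ly+\Pi\BB(a)v+\Pi\conv vv=0.
\]
Therefore $v\in W(H^2_{\diver},L^2)$ solves~\eqref{sys-v}, for some pressure,
if, and only if, $z=(v-D\kappa,\kappa)$ lies in~$W_2$ and solves
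\begin{equation}\label{sys-ext}
 \p_tz+\bA z+\bC_az+\bN(z)=\bB w,
\end{equation}
where
\[
 \bC_az\coloneqq\bigl(\Pi(\BB(a)Jz-D\Lambda\kappa),\,0\bigr),\quad
 \bN(z)\coloneqq\bigl(\Pi\conv{Jz}{Jz},\,0\bigr),\quad
 \bB w\coloneqq(-\Pi Dw,\,w).
\]
None of these operators depends on~$M$, and $\bB\in\LL(\ell^2\to X)$. The
adjoints are
\[
 \bB^*(q,\eta)=\eta-D^*q,\qquad
 \bC_a^*(q,\eta)=J^*\BB^*(a)q-\bigl(0,(D\Lambda)^*q\bigr).
\]
Since $H^1\subset L^6$, both $\bC_a(t)$ and $\bC_a^*(t)$ belong to
$\LL(X_1\to X)$, with norms at most $C(1+|\nabla a(t)|_{L^3})$. This function
of~$t$ is bounded in $L^2(0,1)$, uniformly in $a\in\WW_R$.

\subsection{Linear estimates and smoothing}

\begin{lemma}\label{L:lin}
Let $T(t),T^*(t)\in\LL(X_1\to X)$ be strongly measurable in~$t$, with norms at
most $\beta(t)$, where $\beta\in L^2(0,1)$. Suppose that
$(Tz,\varphi)=(z,T^*\varphi)$ for $z,\varphi\in X_1$. Then, for $z_0\in X$ and
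$f\in L^2(X)$, the problem
\[
 \p_tz+\bA z+Tz=f,\qquad z(0)=z_0
\]
has a unique solution $z\in W_1$. With $C$ depending on~$T$ only through a
bound for $|\beta|_{L^2(0,1)}$,
\begin{align}
 |z|_{W_1}+\|z(1)\|&\le C\bigl(|z_0|+|f|_{L^2(X)}\bigr),\label{weak}\\
 |z|_{W_2}&\le C\bigl(\|z_0\|+|f|_{L^2(X)}\bigr)\qquad\text{if }z_0\in X_1.
 \label{strong}
\end{align}
\end{lemma}

\begin{proof}
Use Galerkin approximations in an eigenbasis of~$\bA$. Testing with $z$ and
with~$\bA z$ gives
\begin{equation}\label{energy}
 \tfrac{\ed}{\ed t}|z|^2+\|z\|^2\le(1+\beta^2)|z|^2+|f|^2,\qquad
 \tfrac{\ed}{\ed t}\|z\|^2+|\bA z|^2\le2\beta^2\|z\|^2+2|f|^2.
\end{equation}
We apply the Gronwall lemma, and bound $\p_tz$ from the equation, using
$|Tz|_{X_1'}\le\beta|z|$ and $|Tz|\le\beta\|z\|$. This gives existence and the
bounds in $W_1$ and~$W_2$. The first inequality in~\eqref{energy} holds for
every solution in~$W_1$, whence uniqueness. Finally, $tz$ solves the problem
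with data $(0,tf+z)$ in place of $(z_0,f)$, so~\eqref{strong} gives the bound
for~$\|z(1)\|$.
\end{proof}

\section{The Oseen--Stokes system: a weak observability inequality}\label{S:obs}

Let $a\in\WW_R$ and $\xi\in X$. By Lemma~\ref{L:lin}, with time reversed, the
adjoint problem
\begin{equation}\label{adj}
 -\p_t\varphi+\bA\varphi+\bC_a^*\varphi=0,\qquad\varphi(1)=\xi
\end{equation}
has a unique solution $\varphi\in W_1$. By~\eqref{energy} we have
$|\varphi(t)|\le C|\varphi(s)|$ for $t\le s\le1$. Hence
\begin{equation}\label{adj-est}
 |\varphi|_{W_1}\le C|\xi|,\qquad
 (1-t)^{1/2}|\varphi(t)|\le C|\varphi|_{L^2(X)}.
\end{equation}
The goal of this section is the following inequality. The factor $\sin(\pi t)$
is there to make the feedback vanish at integer times.

\begin{theorem}\label{T:obs}
For $R,\delta>0$ there is an integer $M_0=M_0(R,\delta)$ such that, for all
$M\ge M_0$ and $a\in\WW_R$, every solution of~\eqref{adj} satisfies
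\begin{equation}\label{obs}
 |\varphi(0)|^2\le\delta^2\Bigl(|\varphi(1)|^2
 +M\int_0^1\sin^2(\pi t)\,|P_M\bB^*\varphi(t)|_{\ell^2}^2\,\ed t\Bigr).
\end{equation}
\end{theorem}

\subsection{An auxiliary result}

\begin{lemma}\label{L:uc}
If $a\in\WW_R$ and a solution $\varphi\in W_1$ of~\eqref{adj} satisfies
$\bB^*\varphi=0$ on $(0,1)$, then $\varphi=0$.
\end{lemma}

\begin{proof}
The hypothesis says that $\varphi=(q,D^*q)$ with $q\in L^2(V)$. Let
$z=(y,\kappa)$, with $y\in V$ and $\kappa$ finitely supported, and put
$\phi\coloneqq Jz$. Using~\eqref{lift} for the second identity, we have
\begin{align*}
 (\varphi,z)&=(q,\phi),\\
 (\bA^{1/2}\varphi,\bA^{1/2}z)&=\nu(\nabla q,\nabla\phi)+(q,D\Lambda\kappa),\\
 (\bC_a^*\varphi,z)&=(\BB^*(a)q,\phi)-(q,D\Lambda\kappa).
\end{align*}
So testing~\eqref{adj} with~$z$ gives, in the sense of distributions
on~$(0,1)$,
\begin{equation}\label{weak-q}
 -\tfrac{\ed}{\ed t}(q,\phi)+\nu(\nabla q,\nabla\phi)+(\BB^*(a)q,\phi)=0.
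\end{equation}
By Lemma~\ref{L:act}(i) and the continuity of~$F$, this extends to all
$\phi\in V+F\GG$, that is, to all $\phi\in H^1_{\diver}$ with trace in~$\GG$.

The open set $\widetilde\Omega\coloneqq\Omega\cup U$ is connected. Extend $q$
and $f\coloneqq\BB^*(a)q$ to it by zero. Then
$q\in L^2(H^1(\widetilde\Omega,\R^3))$, $\diver q=0$, and
$|f|\le2R|\nabla q|$ almost everywhere. If
$\theta\in C_{\rm c}^\infty(\widetilde\Omega,\R^3)$, then the trace of
$\curl\theta$ on~$\Gamma$ has zero flux and compact support in $U\cap\Gamma$.
Thus we may take $\phi=(\curl\theta)|_\Omega$ in~\eqref{weak-q}, and we obtain
\[
 (\p_t+\nu\Delta)\curl q=\curl f\qquad\text{in }(0,1)\times\widetilde\Omega.
\]
Since $q$ vanishes on the nonempty open set $U\setminus\overline\Omega$,
Theorem~\ref{T:uc} in the Appendix gives $q=0$. Hence $\varphi=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:obs}}
The right-hand side of~\eqref{obs} is nondecreasing in~$M$, so it is enough to
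find one suitable~$M$. Suppose there is none. Then for every~$M$ there are
$a_M\in\WW_R$ and a corresponding solution~$\varphi_M$ of~\eqref{adj} with
\begin{equation}\label{contra}
 |\varphi_M(0)|=1,\qquad
 |\varphi_M(1)|^2+M\int_0^1\sin^2(\pi t)\,|P_M\bB^*\varphi_M|_{\ell^2}^2\,\ed t
 \le\delta^{-2}.
\end{equation}
By~\eqref{adj-est}, along a subsequence $\varphi_M\to\varphi$ weakly in~$W_1$
and strongly in~$L^2(X)$. We may also suppose that $a_M\to a$ weakly-$*$ in
$L^\infty((0,1)\times\Omega)$ and $\nabla a_M\to\nabla a$ weakly in $L^2(L^3)$,
where $a\in\WW_R$.

For fixed $z\in X_1$ we have $\nabla Jz\in L^2$ and $Jz\in L^6$, so
$\bC_{a_M}z\to\bC_az$ weakly in~$L^2(X)$. We can therefore pass to the limit in
\[
 -\tfrac{\ed}{\ed t}(\varphi_M,z)+(\bA^{1/2}\varphi_M,\bA^{1/2}z)
 +(\varphi_M,\bC_{a_M}z)=0,
\]
and $\varphi$ solves the adjoint equation with coefficient~$a$. Moreover
$P_M\bB^*\varphi_M\to\bB^*\varphi$ in $L^2(\ell^2)$, so~\eqref{contra} gives
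$\bB^*\varphi=0$. By Lemma~\ref{L:uc}, $\varphi=0$. But then~\eqref{adj-est}
yields $1=|\varphi_M(0)|\le C|\varphi_M|_{L^2(X)}\to0$, which is absurd.\qed

\section{The Oseen--Stokes system: an explicit feedback}\label{S:feed}

Fix $\delta>0$, $M\ge M_0(R,\delta)$, and $a\in\WW_R$. Let
$S(t)\in\LL(X\to X)$ be the solution operator of~\eqref{adj}, that is,
$S(t)\xi\coloneqq\varphi(t)$. For $t\in[0,1]$ define
\[
 G(t)\coloneqq\sin(\pi t)P_M\bB^*S(t),\qquad
 Q(t)\coloneqq1+M\int_t^1G(s)^*G(s)\,\ed s.
\]
The operator $Q(t)$ is self-adjoint and $Q(t)\ge1$. Our feedback is
\begin{equation}\label{K}
 \KK_a(t)\coloneqq-M\sin(\pi t)\,G(t)\,Q(t)^{-1}S(t)^*\ \in\ \LL(X\to\R^M).
\end{equation}

\begin{theorem}\label{T:feed}
For $M\ge M_0(R,\delta)$ and $a\in\WW_R$ the following hold.
\begin{itemize}
\item[\rm(i)] The map $\KK_a$ is norm continuous on $[0,1]$, it vanishes at $0$
and~$1$, and its norm is bounded by a constant independent of~$a$.
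\item[\rm(ii)] Every solution $z\in W_1$ of
\begin{equation}\label{closed-lin}
 \p_tz+\bA z+\bC_az=\bB\KK_az
\end{equation}
satisfies $|z(1)|\le\delta|z(0)|$.
\end{itemize}
\end{theorem}

\begin{proof}
We take the two assertions in turn.

\step1{continuity and boundedness.}
The map $\xi\mapsto S(\cdot)\xi$ is bounded into~$W_1$, hence compact
into~$L^2(X)$. By~\eqref{adj-est}, it is compact into $C([0,s],X)$ for each
$s<1$. So the functions $S(\cdot)\xi$, $|\xi|\le1$, are equicontinuous on
$[0,s]$, which means that $S$ is norm continuous on $[0,1)$. Since the norm of
$S(t)$ is at most~$C$, that of $Q(t)^{-1}$ is at most~$1$, and $\sin(\pi t)$
vanishes at $0$ and~$1$, assertion~(i) follows.

\step2{contraction.}
Given $z_0\in X$, put
\[
 \xi\coloneqq Q(0)^{-1}S(0)^*z_0,\qquad w(t)\coloneqq-M\sin(\pi t)G(t)\xi,
\]
and let $z$ solve $\p_tz+\bA z+\bC_az=\bB w$ with $z(0)=z_0$. For every
$\xi'\in X$,
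\[
 \tfrac{\ed}{\ed t}(z,S\xi')=(w,\bB^*S\xi')=-M(G\xi,G\xi')
 =\tfrac{\ed}{\ed t}(Q\xi,\xi').
\]
Thus the identity $S(t)^*z(t)=Q(t)\xi$, which is true at $t=0$, holds for
all~$t$. It shows that $w=\KK_az$, so $z$ is the solution
of~\eqref{closed-lin} issued from~$z_0$, which is unique by
Lemma~\ref{L:lin}. It also shows that $z(1)=\xi$. Now~\eqref{obs} reads
$|S(0)\xi|^2\le\delta^2(Q(0)\xi,\xi)$, and therefore
\[
 (Q(0)\xi,\xi)=(z_0,S(0)\xi)\le\delta|z_0|\,(Q(0)\xi,\xi)^{1/2}.
\]
We conclude that $|z(1)|=|\xi|\le(Q(0)\xi,\xi)^{1/2}\le\delta|z_0|$.
\end{proof}

\section{Local stabilization of the Navier--Stokes system}\label{S:nonlinear}

\subsection{The nonlinear extended system}\label{sS:nonlin}
Let $\hat u$ be as in the Main Theorem. Take
$\delta\coloneqq\frac13\ex^{-\lambda/2}$ and $M\ge M_0(R,\delta)$, and define
\[
 \KK^t\coloneqq\KK_{\hat u(n+\cdot)}(t-n)\qquad
 \text{for }t\in[n,n+1],\quad n=0,1,2,\dots
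\]
By Theorem~\ref{T:feed}(i), the map $t\mapsto\KK^t$ is well defined, norm
continuous, and bounded by~$C$.

\begin{theorem}\label{T:nonlin}
There are $\epsilon_0,C>0$, depending on~$\hat u$ only through~$R$, such that
for $z_0\in X_1$ with $\|z_0\|\le\epsilon_0$ the problem
\begin{equation}\label{closed}
 \p_tz+\bA z+\bC_{\hat u}z+\bN(z)=\bB\KK^tz,\qquad z(0)=z_0
\end{equation}
has a unique solution $z\in C([0,+\infty),X_1)$ with $z(n+\cdot)\in W_2$ for
all integers $n\ge0$. It satisfies $\|z(t)\|\le C\ex^{-\lambda t/2}\|z_0\|$.
\end{theorem}

\begin{proof}
From $H^2\subset L^\infty\cap W^{1,3}$ and $H^1\subset L^6$ we obtain
\begin{equation}\label{N}
 |\bN(z)-\bN(z')|\le C\bigl(|\bA z|+|\bA z'|\bigr)\|z-z'\|.
\end{equation}
If $z$ and $z'$ are two solutions, we test the equation for their difference
with $z-z'$, as in~\eqref{energy}. This gives
$\frac{\ed}{\ed t}|z-z'|^2\le b(t)|z-z'|^2$ with $b$ locally integrable, and
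uniqueness follows. The rest takes two steps.

\step1{one time interval.}
We use Lemma~\ref{L:lin} with $T=\bC_a-\bB\KK_a$, where $a\in\WW_R$. For
$z\in W_2$, let $\Psi(z)$ be the solution with initial value~$z_0$ and
right-hand side~$-\bN(z)$. Then $\bar z\coloneqq\Psi(0)$
solves~\eqref{closed-lin}. By~\eqref{strong} and~\eqref{N},
\[
 |\bar z|_{W_2}\le C_1\|z_0\|,\qquad
 |\Psi(z)-\Psi(z')|_{W_2}\le C\bigl(|z|_{W_2}+|z'|_{W_2}\bigr)|z-z'|_{W_2}.
\]
If $\|z_0\|$ is small, $\Psi$ has Lipschitz constant at most~$\frac12$ on the
ball $|z|_{W_2}\le2C_1\|z_0\|$, and so maps this ball into itself. Its fixed
point~$z$ solves~\eqref{sys-ext} on $(0,1)$ with $w=\KK_az$, and
\begin{equation}\label{one}
 \sup_{t\in[0,1]}\|z(t)\|\le C\|z_0\|,\qquad
 \|z(1)-\bar z(1)\|\le C\|z_0\|^2.
\end{equation}

\step2{iteration.}
We have $|\bar z(1)|\le\delta|z_0|$ by Theorem~\ref{T:feed}, and
$\|\bar z(1)\|\le C_2|z_0|$ by~\eqref{weak}. So, in the equivalent norm
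$[z]\coloneqq|z|+\delta C_2^{-1}\|z\|$ of~$X_1$, we have
$[\bar z(1)]\le2\delta[z_0]$. By~\eqref{one}, there is $\epsilon_1>0$,
independent of $a\in\WW_R$, such that Step~1 applies and
\[
 [z(1)]\le2\delta[z_0]+C[z_0]^2\le3\delta[z_0]=\ex^{-\lambda/2}[z_0]
 \qquad\text{whenever }[z_0]\le\epsilon_1.
\]
Taking successively $a=\hat u(n+\cdot)$, $n=0,1,\dots$, we obtain a global
solution with $[z(n)]\le\ex^{-\lambda n/2}[z_0]$. The first inequality
in~\eqref{one} covers the intermediate times.
\end{proof}

\subsection{The integral feedback rule: proof of the Main Theorem}
Take $M=M_0(R,\delta)$. We first recover the state from the velocity. If
$z=(y,\kappa)\in H\times\R^M$ and $Jz=0$, then $D\kappa\in H$, that is,
$(\Xi\kappa)\cdot\nnn=0$. By Lemma~\ref{L:act}(ii), $\kappa=0$, and then $y=0$.
So $J$ is injective on $H\times\R^M$. Its image $H+D\R^M$ is closed in~$L^2$,
being the sum of a closed and a finite-dimensional subspace. Hence there is
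$Z\in\LL(L^2\to H\times\R^M)$ with $ZJz=z$ for all $z\in H\times\R^M$. Define
\[
 \bK^tv\coloneqq\Xi\bigl(\KK^tz-\Lambda\kappa\bigr),\qquad
 \text{where }z=(y,\kappa)\coloneqq Zv.
\]
Assertion~(a) follows from the properties of~$\KK^t$.

To prove~(b), put $v_0\coloneqq u_0-\hat u(0)$ and write
$v_0|_\Gamma=\Xi\kappa_0$ with $\kappa_0\in\R^M$. Since $\Xi$ is injective
on~$\R^M$, the trace theorem gives $|\kappa_0|_{\ell^2}\le C|v_0|_{H^1}$.
Therefore $z_0\coloneqq(v_0-D\kappa_0,\kappa_0)\in X_1$ satisfies
$\|z_0\|\le C|v_0|_{H^1}$. If $|v_0|_{H^1}$ is small, let $z=(y,\kappa)$ be the
solution given by Theorem~\ref{T:nonlin}. The second component
of~\eqref{closed} is
\begin{equation}\label{kappa}
 \p_t\kappa=\KK^tz-\Lambda\kappa.
\end{equation}
For $j>M$ it reads $\p_t\kappa_j=-j\kappa_j$, so $\kappa(t)$ stays in~$\R^M$.
By Section~\ref{sS:ext}, $v\coloneqq Jz$ solves~\eqref{sys-v} with $a=\hat u$
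and $\zeta=\Xi\kappa$. Since $z=Zv$, equation~\eqref{kappa} says that
$\p_t\zeta=\bK^tv$, which is~\eqref{rule}. Thus $u=\hat u+v$ is a solution, and
\[
 |v(t)|_{H^1}\le C\|z(t)\|\le C\ex^{-\lambda t/2}|v_0|_{H^1}.
\]

Conversely, let $u=\hat u+v$ be any solution in the stated class.
By~\eqref{rule}, $v|_\Gamma=\Xi\kappa$ for some
$\kappa\in C^1([0,+\infty),\R^M)$. By Section~\ref{sS:ext},
$z\coloneqq(v-D\kappa,\kappa)=Zv$ solves~\eqref{sys-ext} with
$w=\p_t\kappa+\Lambda\kappa$, and $w=\KK^tz$ by~\eqref{rule}. So $z$ is the
unique solution of~\eqref{closed}. This determines~$u$, and then~\eqref{sys-u}
determines~$\nabla p_u$.\qed

\begin{remark}\label{R:actuators}
The proof also applies to the actuators of~\cite[Section~2.2]{Rod}. There
$\chi\in C^2(\Gamma,\R)$ has support $\overline{\Gamma_{\rm c}}$, contained in
a smooth open set $\OO\subseteq\Gamma$, and $P$ is the orthogonal projection of
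$L^2(\OO,\R^3)$ onto $\{\chi\nnn\}^\perp$. The actuators are
$\chi P(\pi_i\nnn)$ and $\chi\tau_i=\chi P\tau_i$, where $\pi_i$ and $\tau_i$
are the scalar and tangential Dirichlet eigenfunctions of the Laplace--de~Rham
operator on~$\OO$.

List these fields by increasing~$i$, discard those that depend linearly on
their predecessors, and rescale to get property~(iii) of Lemma~\ref{L:act}.
They have zero flux and lie in $H^{3/2}(\Gamma,\R^3)$. Choose~$U$ so that
$\chi\ne0$ on $U\cap\Gamma$. If $g\in\GG$, then
$f\coloneqq g/\chi\in C^2_{\rm c}(\OO,\R^3)$ is orthogonal to~$\chi\nnn$, so
$g=\chi Pf$. The eigenfunction expansion of~$f$ converges in $H^1(\OO,\R^3)$,
and property~(i) follows.

Nothing else about the~$g_j$ was used up to the end of
Section~\ref{sS:nonlin}, and any $M\ge M_0$ is allowed there. So we can take
for~$\EE_M$ the span of all the above fields with $i\le m$, for $m$ large.
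Property~(ii) may fail, but for linearly independent actuators it is needed
only to construct~$Z$. Writing instead $z=(\Pi v-\Pi D\kappa,\kappa)$, we see
from~\eqref{kappa} that $\p_t\kappa$ is a linear function of $(\Pi v,\kappa)$,
uniformly bounded and norm continuous in time. With this feedback, existence,
uniqueness, and decay hold as above. This is the formulation
in~\cite[Section~5.2]{Rod}.
\end{remark}

\appendix
\section{Unique continuation}

The following result is essentially that of~\cite{FL96,Fab96}. The proof is the
usual Carleman argument, applied to the vorticity as in~\cite{LW22,ILY}. A
weight that is harmonic in space keeps the computation short.

\begin{theorem}\label{T:uc}
Let $\widetilde\Omega\subset\R^3$ be open and connected, and let
$q\in L^2((0,1),H^1(\widetilde\Omega,\R^3))$ be divergence free. Suppose that,
in the sense of distributions in $(0,1)\times\widetilde\Omega$,
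\[
 (\p_t+\nu\Delta)\curl q=\curl f,
\]
where $f$ is measurable and $|f|\le b|\nabla q|$ almost everywhere, for a
constant~$b$. If $q$ vanishes on the product of $(0,1)$ with a nonempty open
subset of~$\widetilde\Omega$, then $q=0$.
\end{theorem}

\subsection{A weighted estimate}
Here $\nabla$ and $\Delta$ act in $x\in\R^3$, the constants $C$ are absolute,
and integrals and scalar products are taken over~$\R^4$. Put
\[
 r\coloneqq|x|,\qquad\psi\coloneqq r^{-1}-t^2,\qquad
 |u|_\tau\coloneqq|\ex^{\tau\psi}u|_{L^2(\R^4)}.
\]

\begin{lemma}\label{L:carleman}
Let $P=\sigma\p_t+\Delta$, with $\sigma\in\{0,1\}$. Let $u$ and
$k=(k_0,\dots,k_3)$ be square integrable, supported in
$\{|t|\le1,\ 1\le r\le4\}$, and such that $Pu=k_0+\sum_{i=1}^3\p_{x_i}k_i$.
Then, for all large~$\tau$,
\[
 \tau|u|_\tau+|\nabla u|_\tau\le C\tau^{1/2}|k|_\tau.
\]
\end{lemma}

\begin{proof}
By mollification we may suppose that $u$ and $k$ are smooth, with slightly
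larger supports. All functions below are supported in
$\Sigma\coloneqq\{|t|<2,\ \frac12<r<5\}$.

\step1{right-hand sides in $L^2$.}
Let $\tilde u\in C^\infty_{\rm c}(\Sigma)$ and
$z\coloneqq\ex^{\tau\psi}\tilde u$. Since $\Delta\psi=0$ and
$|\nabla\psi|^2=r^{-4}$,
\[
 \ex^{\tau\psi}P\tilde u-2\sigma\tau tz=Y_1+Y_2,\qquad
 Y_1\coloneqq\Delta z+\tau^2r^{-4}z,\quad
 Y_2\coloneqq\sigma\p_tz-2\tau\nabla\psi\cdot\nabla z.
\]
Integration by parts gives
\begin{align*}
 (Y_1,Y_2)&=2\tau\int\nabla^2\psi(\nabla z,\nabla z)+4\tau^3\int r^{-7}z^2,\\
 (Y_1,r^{-3}z)&=-\int r^{-3}|\nabla z|^2+\int(\tau^2r^{-7}+3r^{-5})z^2.
\end{align*}
The least eigenvalue of the spatial Hessian $\nabla^2\psi$ is $-r^{-3}$. Hence
\begin{align*}
 \int(Y_1+Y_2)^2
 &\ge\int Y_1^2+4\tau(Y_1,r^{-3}z)+\int(4\tau^3r^{-7}-12\tau r^{-5})z^2\\
 &\ge\int(4\tau^3r^{-7}-4\tau^2r^{-6}-12\tau r^{-5})z^2.
\end{align*}
For large~$\tau$ the term $2\sigma\tau tz$ is absorbed, and we obtain
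\begin{equation}\label{carl}
 \tau^{3/2}|\tilde u|_\tau\le C|P\tilde u|_\tau.
\end{equation}

\step2{right-hand sides in divergence form.}
Testing the equation for~$u$ with $\ex^{2\tau\psi}u$ and using the Young
inequality, we find
\begin{equation}\label{cacc}
 |\nabla u|_\tau\le C\bigl(\tau|u|_\tau+|k|_\tau\bigr).
\end{equation}
Let $\tilde u$ be the mollification of~$u$ in~$x$ at scale $c/\tau$, where
$0<c\le1$. On this scale $\ex^{\tau\psi}$ varies by a bounded factor, so
\[
 |u-\tilde u|_\tau\le Cc\tau^{-1}|\nabla u|_\tau,\qquad
 |P\tilde u|_\tau\le Cc^{-1}\tau|k|_\tau.
\]
With~\eqref{carl}, this gives
$\tau|u|_\tau\le Cc|\nabla u|_\tau+Cc^{-1}\tau^{1/2}|k|_\tau$. We combine this
with~\eqref{cacc} and fix $c$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{T:uc}}
Let $B_\rho(x_0)$ be the open ball of radius~$\rho$ centered at~$x_0$, and put
$B_\rho\coloneqq B_\rho(0)$.

\step1{doubling a ball.}
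Suppose that the equations hold in $(-1,1)\times B_4$, with $\nu=1$, and that
$q=0$ in $(-1,1)\times B_1$. We claim that $q=0$ in
$(-\frac13,\frac13)\times B_2$, provided $b$ is at most an absolute
constant~$b_0>0$.

Take $\chi\in C^\infty_{\rm c}((-1,1)\times B_4)$ equal to~$1$ on
$\{t^2\le\frac23,\ r\le3\}$, and put $\omega\coloneqq\curl q$. Since
$\Delta q=-\curl\omega$,
\begin{align*}
 \Delta(\chi q)&=-\curl(\chi\omega)+\nabla\chi\times\omega
 +2\conv{\nabla\chi}{q}+(\Delta\chi)q,\\
 (\p_t+\Delta)(\chi\omega)&=\curl(\chi f)-\nabla\chi\times f
 +(\p_t\chi-\Delta\chi)\omega
 +2\sum_{i=1}^3\p_{x_i}\bigl((\p_{x_i}\chi)\omega\bigr).
\end{align*}
The product of a derivative of~$\chi$ with $q$, $\nabla q$, or~$f$ is square
integrable and vanishes where $\psi>\frac13$. Its weighted norm is therefore at
most $C_q\ex^{\tau/3}$, where $C_q$ denotes constants that may depend on~$q$
and~$f$, but not on~$\tau$. Lemma~\ref{L:carleman}, applied to each component
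of the two equations, and the bound on~$f$ give
\begin{align*}
 |\nabla(\chi q)|_\tau&\le C\tau^{1/2}|\chi\omega|_\tau+C_q\tau^{1/2}\ex^{\tau/3},\\
 \tau^{1/2}|\chi\omega|_\tau&\le C|\chi f|_\tau+C_q\ex^{\tau/3}
 \le Cb|\nabla(\chi q)|_\tau+C_q\ex^{\tau/3}.
\end{align*}
If $b_0$ is small enough, it follows that
$|\nabla(\chi q)|_\tau\le C_q\tau^{1/2}\ex^{\tau/3}$. Letting $\tau\to+\infty$,
we get $\nabla(\chi q)=0$ where $\psi>\frac13$. In
$(-\frac13,\frac13)\times B_2$ we have $\chi=1$ and
$\psi>\frac12-\frac19>\frac13$, so $\nabla q=0$ there. As $q$ vanishes
on~$B_1$, the claim follows.

\step2{scaling and a chain of balls.}
In the general case, the field $q(t_0+\rho^2t/\nu,\,x_0+\rho x)$ satisfies
equations of the same form, with $(1,\rho b/\nu)$ in place of $(\nu,b)$. So if
$\rho b/\nu\le b_0$ and $B_{4\rho}(x_0)\subseteq\widetilde\Omega$, then Step~1
shows that, for $0\le t_1<t_2\le1$,
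\[
 q=0\text{ in }(t_1,t_2)\times B_\rho(x_0)\quad\Longrightarrow\quad
 q=0\text{ in }\bigl(t_1+\tfrac{\rho^2}\nu,\,t_2-\tfrac{\rho^2}\nu\bigr)
 \times B_{2\rho}(x_0).
\]
Join a point of the open set where $q$ vanishes to an arbitrary
$x\in\widetilde\Omega$ by a polygonal path in~$\widetilde\Omega$, of
length~$l$. For small~$\rho$ we apply this implication at most $l/\rho+1$
times, with centers on the path at successive distances at most~$\rho$. We find
that $q$ vanishes on the product of $(s,1-s)$ with a neighborhood of~$x$, where
$s=(l\rho+\rho^2)/\nu$. Since $\rho$ is arbitrarily small, $q$ vanishes near
every point of $(0,1)\times\widetilde\Omega$.\qed

\end{document}
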